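# Sharp smoothness thresholds for the global convergence of an active-set memoryless quasi-Newton method for bound constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishio, Nakayama, Narushima and Yabe proved the global convergence of an active-set method based on the memoryless spectral-scaling Broyden family. They assumed a compact level set, a Lipschitz gradient, linear independence of the secant vectors, and eventual identification of the free variables. We modify the active-set strategy, delete the last two assumptions, and replace the Lipschitz condition by conditions under which the quasi-Newton matrices may be unbounded. Let $\omega$ be the modulus of continuity of the gradient. For the whole parameter range, $\omega(t)=o(t^{2/3})$ implies that every accumulation point is stationary. If the Broyden parameter stays away from the DFP value, then $\omega(t)=o(t^{1/2})$ suffices, and $\omega(t)=o(t^{\sqrt2-1})$ suffices for convex functions. In the last two conditions, $o$ cannot be replaced by $O$. In particular, the memoryless BFGS method with constant scaling and Armijo backtracking can converge to a nonstationary point of a strongly convex $C^1$ function of two variables.

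*Key words and phrases.* Bound constrained optimization, active-set method, memoryless quasi-Newton method, Hölder continuity, global convergence.

## 1. Introduction

We study the problem

$$\min_{x\in K}f(x),\qquad K=\{x\in\mathbb R^n\mid l_i\le (x)_i\le u_i,\ i=1,\dots,n\},\tag{1.1}$$

where $-\infty\le l_i<u_i\le\infty$ and $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$. The methods of interest have the form $x_{k+1}=x_k+\eta_kd_k$. We write

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad t_k=\|s_k\|,$$

where the norm is Euclidean.

Memoryless quasi-Newton methods, which go back to Shanno [17], need only $O(n)$ storage and arithmetic per direction. Nishio et al. [14] combined the memoryless spectral-scaling Broyden family of [13] with the active-set strategy of [10, 19]. Their main result [14, Theorem 2.4] says that all accumulation points are stationary under four hypotheses:

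- the level set is compact;
- $g$ is Lipschitz continuous on the level set;
- the two vectors defining each update are linearly independent;
- the estimated free set eventually equals the free set of the limit.

The last two hypotheses concern the iterates and cannot be checked in advance.

Other methods for (1.1) need no identification hypothesis; see, for example, [3, 6, 11]. Wu and Xie [18] obtained an $O(\epsilon^{-2})$ bound for a scaled two-metric method, assuming a Lipschitz gradient and uniformly positive definite, bounded matrices. For proximal limited-memory methods, vom Dahl et al. [7] proved stationarity of accumulation points with bounded matrices and a locally Lipschitz gradient. Diouane et al. [9] allow unbounded matrices and non-Lipschitz gradients in a regularization method, but assume a restriction on the growth of the matrices.

For the update in [14], the bounds on the matrices are themselves derived from the Lipschitz condition. Without it, a short step can produce an ill-conditioned matrix, which can produce a still shorter step. Asl and Overton [1] showed that the scaled memoryless BFGS method fails on certain nonsmooth convex functions. To our knowledge, the smoothness that these updates actually require has not been determined.

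We prove the following results, assuming a compact level set.

1. After a modification of the active-set strategy, global convergence holds without the identification and independence hypotheses. Any Hölder exponent $\nu>2/3$ of $g$ suffices for all parameters allowed in [14]. If the Broyden parameter stays away from the DFP value, then $\nu>1/2$ suffices, and $\nu>\sqrt2-1$ suffices for convex $f$. No bound on the matrices is assumed or enforced.
2. The same smoothness conditions suffice for the unmodified algorithm of [14] under its identification hypothesis.
3. The exponents $1/2$ and $\sqrt2-1$ are sharp. The counterexamples with constant scaling satisfy every hypothesis of [14, Theorem 2.4] except the Lipschitz condition.

The convex result covers, for instance, objectives $\|Ax-b\|_p^p$ with $\sqrt2<p<2$.

Section 2 presents the method, its convergence, and a complexity bound. Section 3 constructs the counterexamples, and Section 4 concludes.

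## 2. Proposed method and its global convergence

We first recall the strategy of [14] and show why it needs a modification. We then state the algorithm and analyze it.

Let $\Pi$ be the projection onto $K$, and put

$$r(x)=x-\Pi(x-g(x)),\qquad \varepsilon(x)=\|r(x)\|,\qquad \varepsilon_k=\varepsilon(x_k).$$

A point $x\in K$ is stationary exactly when $\varepsilon(x)=0$. Following [10, 14], define

$$L(x)=\{i:(x)_i\le l_i+a_i(x)(g(x))_i\},\qquad U(x)=\{i:(x)_i\ge u_i+b_i(x)(g(x))_i\},$$

and let $F(x)$ contain the remaining indices. Here $0\le a_i(x),b_i(x)\le a_0$ for some $a_0\ge1$. We require $a_i(x)>0$ if $(x)_i=l_i$, and $b_i(x)>0$ if $(x)_i=u_i$.

The matrices of [14] use the scaling of Cheng and Li [5] and the vector $z_k=y_k+\zeta_ks_k$ of Li and Fukushima [12]. Omitting the subscript $k-1$ on the right, they are

$$H_k=I-\frac{zz^T}{z^Tz}+\frac1\gamma\frac{ss^T}{s^Tz}+\phi\,ww^T,\qquad w=\|z\|\left(\frac{s}{s^Tz}-\frac z{z^Tz}\right).\tag{2.1}$$

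The values $\phi=1$ and $\phi=0$ give BFGS and DFP, respectively. With fixed positive constants, we require

$$s_k^Tz_k\ge\underline\zeta t_k^2,\qquad 0\le\zeta_k\le\overline\zeta\,(1+\|y_k\|/t_k),\tag{2.2}$$

$$\underline\gamma\,\frac{s_k^Tz_k}{z_k^Tz_k}\le\gamma_k\le\overline\gamma,\qquad 0\le\phi_k\le\overline\phi.\tag{2.3}$$

Since $s_k^Tz_k/z_k^Tz_k\le1/\underline\zeta$, these conditions include those of [14], where $\zeta_k$ is bounded and $\gamma_k$ lies in a compact subset of $(0,\infty)$. They also include the choices tested there, namely

$$\zeta_k=\max\{0,\ \underline\zeta-s_k^Ty_k/t_k^2\}\tag{2.4}$$

and

$$\gamma_k=s_k^Tz_k/z_k^Tz_k.\tag{2.5}$$

In [14], free variables that block the quasi-Newton direction at a bound are removed once, and the direction is recomputed. The recomputed direction may be blocked again. To see this, take

$$s=(-1,-1,1)^T,\qquad v=-\tfrac37(1,2,3)^T,\qquad f(x)=v^Tx+\tfrac12\|x+\tfrac13(v^Tx)s\|^2,$$

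with the bounds $(x)_1,(x)_2\ge0$. Use (2.4), (2.5), $\phi_k=1$, $H_0=I$, $x_0=-s$ and the constants of [14, Section 3]. Then $g_0=-s$, $x_1=0$, $g_1=v$, and

$$H_1=I-\tfrac13(sv^T+vs^T)+\tfrac47ss^T,\qquad -H_1g_1=\tfrac17(-3,0,15)^T.$$

Only the first variable is removed. The second component of the recomputed direction is $-3/49$, so the largest feasible step is zero. The method therefore stalls at a nonstationary point of a strongly convex quadratic.

We avoid this by using a margin proportional to the residual, an idea of Bertsekas [3]. For $\delta\in(0,1]$, let

$$T_k=\{i\in F(x_k):\min\{(x_k)_i-l_i,\ u_i-(x_k)_i\}<\delta\varepsilon_k\},\qquad G_k=F(x_k)\setminus T_k.$$

Let $\bar H_k$ and $\bar g_k$ be the principal submatrix of $H_k$ and the subvector of $g_k$ indexed by $G_k$. The search direction is

$$(d_k)_i=\begin{cases}l_i-(x_k)_i,&i\in L(x_k),\\ u_i-(x_k)_i,&i\in U(x_k),\\ -(r(x_k))_i,&i\in T_k,\\ -\alpha_k(\bar H_k\bar g_k)_i,&i\in G_k,\end{cases}\tag{2.6}$$

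where $\alpha_k$ is the largest number in $[0,1]$ for which $x_k+d_k\in K$. As in active-set conjugate gradient methods [15], we restart when the working subspace changes.

**Algorithm 1.**

- **Step 0:** Choose $x_0\in K$, $\delta\in(0,1]$ and $\sigma,\beta\in(0,1)$. Set $k=0$.
- **Step 1:** If $\varepsilon_k=0$, stop.
- **Step 2:** If $k=0$ or $G_k\ne G_{k-1}$, set $H_k=I$ (a restart). Otherwise use (2.1)–(2.3). Compute $d_k$ by (2.6).
- **Step 3:** Let $\eta_k$ be the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ with $f(x_k+\eta d_k)\le f(x_k)+\sigma\eta g_k^Td_k$.
- **Step 4:** Set $x_{k+1}=x_k+\eta_kd_k$, increase $k$ by one, and return to Step 1.

Each direction costs $O(n)$ operations. When $K=\mathbb R^n$, this is the algorithm of [14] with $H_0=I$. We keep one assumption from that paper.

**Assumption 1.** The set $L^0=\{x\in K:f(x)\le f(x_0)\}$ is compact.

For a compact set $\Omega\supset L^0$, define

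$$\omega(t)=\sup\{\|g(x)-g(x')\|:x,x'\in\Omega,\ \|x-x'\|\le t\}.$$

We take $\Omega=L^0$ unless stated otherwise.

The first proposition bounds the eigenvalues of $H_k$ in terms of the last step. Its part (c) shows that the small eigenvalue does no harm on vectors nearly orthogonal to that step.

**Proposition 2.1.** *Let $H_k$ satisfy (2.1)–(2.3). Omit the subscript $k-1$, and set*

$$c=\frac{s^Tz}{t\|z\|},\qquad X=\frac{t\|y\|}{s^Tz},$$

$$M_k=\frac{\max\{1,\overline\phi\}+1/\underline\gamma}{c^2},\qquad \frac1{m_k}=1+\frac{\gamma\|z\|^2}{s^Tz}+\frac1{c^2+\phi(1-c^2)}.$$

*Then the following hold for all $v\in\mathbb R^n$, with $C$ depending only on the constants in (2.2) and (2.3).*

*(a) $m_k\|v\|^2\le v^TH_kv\le M_k\|v\|^2$.*

*(b) $1/c\le1+X$ and $1/m_k\le C(1+X)(1+X+\|y\|/t)$.*

*(c) If $\phi>0$, then $\|v\|^2\le\max\{1,2/\phi\}\,v^TH_kv+2\big(s^Tv/(ct)\big)^2$.*

*Proof.* Put $\hat s=s/t$, $\hat z=z/\|z\|$ and

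$$\tau=\frac{t^2}{\gamma s^Tz},\qquad \mu=1+\phi\,\frac{1-c^2}{c^2}.$$

The vector $w=\hat s/c-\hat z$ is orthogonal to $z$, and $\|w\|^2=(1-c^2)/c^2$.

If $s$ and $z$ are independent, then $H_k$ is the identity on the orthogonal complement of their span. On the span,

$$H_k=\mu ee^T+\tau\hat s\hat s^T,\qquad e=w/\|w\|.\tag{2.7}$$

This block has trace $\mu+\tau$ and determinant $\mu\tau c^2$. Its eigenvalues therefore lie in $[\mu\tau c^2/(\mu+\tau),\ \mu+\tau]$. If $s$ and $z$ are dependent, then $c=\mu=1$, and every eigenvalue is $1$ or $\tau$, so it lies in the same interval. Since $\tau c^2=s^Tz/(\gamma\|z\|^2)\le1/\underline\gamma$, part (a) follows.

The component $z_\perp$ of $z$ orthogonal to $s$ is also that of $y$. Hence $\sqrt{1-c^2}/c=t\|z_\perp\|/s^Tz\le X$, and

$$\frac{\|z\|^2}{s^Tz}=\frac{s^Tz}{t^2}+\frac{\|z_\perp\|^2}{s^Tz}\le\zeta+(1+X)\frac{\|y\|}t.$$

Together with (2.2) and (2.3), this gives (b).

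Finally, (c) follows from

$$v^TH_kv\ge\|v\|^2-(\hat z^Tv)^2+\phi(w^Tv)^2,\qquad(\hat z^Tv)^2\le2(w^Tv)^2+2(\hat s^Tv/c)^2.\qquad\square$$

At a restart we put $m_k=M_k=1$. Thus $m_k\le1\le M_k$ for all $k$. Define

$$\pi_k=-\sum_{i\notin G_k}(g_k)_i(d_k)_i,\qquad Q_k=\bar g_k^T\bar H_k\bar g_k,\qquad E_k=\pi_k+Q_k,\qquad p_k=-\frac{g_k^Td_k}{\|d_k\|}.$$

Note that $-g_k^Td_k=\pi_k+\alpha_kQ_k$.

**Proposition 2.2.** *Suppose that $\varepsilon_k>0$, and let $c_0=\delta/(3a_0)$.*

*(a) We have $\pi_k\ge0$ and $\varepsilon_k^2\le\pi_k+\|\bar g_k\|^2$.*

*(b) Either $\|d_k\|\ge\delta\varepsilon_k$, or else $-g_k^Td_k=E_k$ and $\|d_k\|\ge m_k\varepsilon_k$.*

*(c) We have $p_k\ge c_0\min\{\varepsilon_k,\sqrt{E_k/M_k}\}\ge c_0\varepsilon_k\sqrt{m_k/M_k}$.*

*Proof.* Drop the subscript $k$, and let $N$ be the complement of $G$. For $i\in L(x)$, we have $0\le-(d)_i\le a_0(g)_i$ and $|(r)_i|=\min\{|(d)_i|,|(g)_i|\}$. The case $i\in U(x)$ is symmetric. For $i\in T$, we have $-(g)_i(d)_i\ge(d)_i^2=(r)_i^2$. Consequently,

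$$\|r_N\|^2\le\pi,\qquad\|r_N\|^2\le\|d_N\|^2\le a_0\pi.$$

Since $|(r)_i|\le|(g)_i|$ for every $i$, part (a) follows. So does the second alternative of (b) when $\alpha=1$. If $\alpha<1$, some variable in $G$ reaches a bound at $x+d$, and hence $\|d_G\|\ge\delta\varepsilon$. This proves (b).

We have $\|d_G\|\le\alpha\sqrt{MQ}$, so $\|d\|^2\le a_0M(\pi+\alpha Q)$. Therefore

$$p\ge\sqrt{(\pi+\alpha Q)/(a_0M)}.\tag{2.8}$$

This gives the first inequality of (c) when $\alpha=1$. Suppose that $\alpha<1$. If $\|d_N\|\ge\|d_G\|$, then

$$p\ge\frac{\pi}{2\|d_N\|}\ge\frac{\|d_N\|}{2a_0}\ge\frac{\delta\varepsilon}{2a_0}.$$

Otherwise $p\ge\alpha Q/(2\|d_G\|)\ge\frac12\sqrt{Q/M}$. Combining this with (2.8) gives $p\ge\sqrt{E/M}/(3a_0)$. The second inequality of (c) holds because (a) implies $E\ge m\varepsilon^2$. $\square$

Thus $d_k$ is a feasible descent direction, and Algorithm 1 is well defined.

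**Lemma 2.3.** *Under Assumption 1, $f(x_k)-f(x_{k+1})\ge\sigma p_kt_k$. If $\eta_k<1$, then $(1-\sigma)p_k\le\omega(t_k/\beta)$.*

*Proof.* The first claim is the Armijo condition. For the second, the function $f(x_k+\eta d_k)-f(x_k)-\sigma\eta g_k^Td_k$ is negative for small $\eta>0$ and positive at $\eta_k/\beta$. Up to its first positive zero, the points $x_k+\eta d_k$ lie in $L^0$. By Rolle's theorem, one of them satisfies

$$(g(x_k+\eta d_k)-g_k)^Td_k=(1-\sigma)p_k\|d_k\|.$$

The Cauchy–Schwarz inequality gives the claim. $\square$

We now prove the main theorem. The idea is that, near a nonstationary point, very short steps must grow geometrically.

**Theorem 2.4.** *Let Assumption 1 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1. Suppose that one of the following conditions holds as $t\downarrow0$.*

*(a) $\omega(t)=o(t^{2/3})$.*

*(b) $\inf_k\phi_k>0$ and $\omega(t)=o(t^{1/2})$.*

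*(c) $\inf_k\phi_k>0$, $f$ is convex on $\mathbb R^n$, and $\omega(t)=o(t^{\sqrt2-1})$ for $\Omega=\{x:\operatorname{dist}(x,L^0)\le1\}$.*

*Then $\varepsilon_k\to0$, and every accumulation point of $\{x_k\}$ is stationary for (1.1).*

*Proof.* Let $\theta$ be $2/3$, $1/2$ or $\sqrt2-1$, respectively. By compactness, it suffices to rule out a nonstationary accumulation point $x^*$. Given such a point, choose $\Delta,\varepsilon^*>0$ with

$$\varepsilon(x)\ge\varepsilon^*\quad\text{on}\quad V=\{x\in K:\|x-x^*\|\le\Delta\}.$$

Let $\mathcal K=\{k:x_k\in V\}$.

*Step 1: the steps arriving in $V$ tend to zero.* Suppose that $M_k$ and $1/m_k$ are bounded on an infinite subset of $\mathcal K$. By Proposition 2.2, $p_k$ and $\|d_k\|$ are bounded away from zero on this subset. So is $t_k$, by Lemma 2.3 and the fact that $\omega(t)\to0$. This contradicts $f(x_k)-f(x_{k+1})\to0$.

It follows that $\mathcal K$ contains only finitely many restarts. Moreover, $g$ is bounded on $L^0$, and $X\le\|y\|/(\underline\zeta t)$. By Proposition 2.1(b), $M_k$ and $1/m_k$ are bounded whenever $t_{k-1}$ is bounded away from zero. Hence

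$$t_{k-1}\to0\qquad(k\to\infty,\ k\in\mathcal K).\tag{2.9}$$

*Step 2: growth of the matrices.* Write $t=t_{k-1}$, and take limits along $\mathcal K$. We have $\|y\|=o(t^\theta)$.

In case (a), both $X$ and $\|y\|/t$ are $o(t^{-1/3})$. Proposition 2.1(b) gives

$$M_k=o(t^{-2/3}),\qquad 1/m_k=o(t^{-2/3}).\tag{2.10}$$

In cases (b) and (c), we claim that $X=o(t^{-\theta})$. In case (b), this follows from $X\le\omega(t)/(\underline\zeta t)$. In case (c), we may assume $y\ne0$. For $0<h\le1$, put $x'=x_k-hy/\|y\|$. Then

$$f(x_{k-1})+g_{k-1}^T(x'-x_{k-1})\le f(x')\le f(x_k)+g_k^T(x'-x_k)+h\omega(h).$$

Since $f(x_k)-f(x_{k-1})\le g_k^Ts$, we obtain $\|y\|\le\omega(h)+s^Ty/h$. Using $s^Ty\le s^Tz$ and (2.2), we get

$$X\le\frac{\omega(h)}{\underline\zeta t}+\frac th.$$

Take $h=Dt^{1+\theta}$ with $D>0$ fixed. The identity $\theta^2+2\theta=1$ gives $\omega(h)/t=o(t^{-\theta})$, so $\limsup t^\theta X\le1/D$. As $D$ is arbitrary, the claim follows.

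Proposition 2.1(b) and $\theta\le1/2$ now show that, in cases (b) and (c),

$$1/c=o(t^{-\theta}),\qquad1/m_k=o(1/t).\tag{2.11}$$

*Step 3: short steps double.* Let $\mathcal K'=\{k:k-1,k,k+1\in\mathcal K\}$. We show that the following hold for all large $k\in\mathcal K'$.

1. If $\eta_k=1$, then $t_k\ge2t_{k-1}$.
2. In case (a), if $\eta_k<1$, then $t_k\ge2t_{k-1}$.
3. In cases (b) and (c), if $\eta_{k-1}<1$, then $\eta_k<1$ and $t_k\ge2t_{k-1}$.

Claim 1 follows from $\|d_k\|\ge\min\{\delta,m_k\}\varepsilon^*$ and (2.9)–(2.11).

For claim 2, Proposition 2.2(c) and (2.10) give $p_k/t^\theta\to\infty$. On the other hand, $\eta_k<1$ and $t_k<2t$ would imply

$$(1-\sigma)p_k\le\omega(2t/\beta)=o(t^\theta).\tag{2.12}$$

These statements are incompatible for large $k$.

For claim 3, let $v$ be $g_k$ with the components outside $G_k$ replaced by zero. We have $G_k=G_{k-1}$. The contributions to $g_{k-1}^Td_{k-1}$ from this set and from its complement are both nonpositive. Hence Lemma 2.3 gives

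$$|s^Tv|/t\le p_{k-1}+\|y\|=o(t^\theta).$$

By (2.11), $s^Tv/(ct)\to0$. Since $v^TH_kv=Q_k$, Propositions 2.1(c) and 2.2(a) yield

$$(\varepsilon^*)^2\le\pi_k+\|v\|^2\le\max\{1,2/\phi_{k-1}\}E_k+o(1).$$

Thus $E_k$ is bounded away from zero. So is $\|d_k\|$, because $\|d_k\|\ge\min\{\delta\varepsilon^*,E_k/\|g_k\|\}$. Since $k+1\in\mathcal K$, we have $t_k\to0$, and therefore $\eta_k<1$. Proposition 2.2(c) also bounds $p_k$ below by a positive multiple of $c$. Hence $p_k/t^\theta\to\infty$, and (2.12) again excludes $t_k<2t$.

*Step 4: the contradiction.* Call a maximal set of consecutive integers in $\mathcal K$ a run. Choose $k_0\ge1$ beyond which Step 3 applies and $t_{k-1}\le\Delta/10$ for $k\in\mathcal K$.

Beyond $k_0$, each step inside a run is at least twice the preceding step inside that run, with at most one exception. Indeed, an exception requires $\eta_{k-1}=1$ and $\eta_k<1$ in case (b) or (c). By claim 3, this happens at most once in the run.

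Consequently, every run is finite. In a run that starts after $k_0$, the steps form at most two doubling sequences, so their total length is at most $4\Delta/10$. The run is entered from outside $V$ by a step of length at most $\Delta/10$. All of its points are therefore at distance greater than $\Delta/2$ from $x^*$. This contradicts the choice of $x^*$. $\square$

The argument also applies to the original algorithm.

**Corollary 2.5.** *Let Algorithm 1 of [14], with parameters satisfying (2.2) and (2.3), generate an infinite sequence with nonzero steps. Suppose that Assumption 1 and one of the conditions (a)–(c) of Theorem 2.4 hold. Suppose also that, along every subsequence converging to a point $x^*$, eventually $F(x_k)=\{i:l_i<(x^*)_i<u_i\}$. Then every accumulation point is stationary.*

*Proof.* Take $\Delta$ small in the preceding proof. For all large $k\in\mathcal K$, the set $F(x_k)$ is then the free set of $x^*$, and its variables stay a fixed distance from their bounds. The set of blocking variables in [14] is empty, and so is $T_k$ if $\delta$ is small. Thus $d_k$ has the form (2.6), and $G_k=G_{k-1}$ for large $k\in\mathcal K'$. The proof used this equality only on $\mathcal K'$. Outside $\mathcal K$ it used only feasibility and the monotonicity of $f(x_k)$, which also hold in [14]. $\square$

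For the scaling (2.5), the argument can be made quantitative.

**Corollary 2.6.** *Let Assumption 1 hold, and let $\omega(t)\le\hat Lt^\nu$ for all $t>0$, where $1/2<\nu\le1$. Use Algorithm 1 with (2.5) and $\phi_k\ge\underline\phi>0$. For $0<\epsilon\le1$, an iterate with $\varepsilon_k\le\epsilon$ is reached within*

$$C\,\big(f(x_0)-\min_Kf\big)\,\epsilon^{-(1+\nu)/(2\nu-1)}$$

*iterations. The constant $C$ depends only on $\hat L$, $\nu$ and the constants of the algorithm.*

*Proof.* Here $1/m_k\le2+1/\min\{1,\underline\phi\}$. While $\varepsilon_k>\epsilon$, Propositions 2.1 and 2.2 and Lemma 2.3 give constants $C_1,C_2>0$ such that

$$p_k\ge C_1\epsilon\min\{1,t_{k-1}^{1-\nu}\},\qquad t_k\ge C_2\min\{\epsilon,p_k^{1/\nu}\}.$$

At a restart, the first bound is replaced by $p_k\ge C_1\epsilon$.

Put $t_*=\kappa\epsilon^{1/(2\nu-1)}$ with $0<\kappa\le1$. If $t_{k-1}\ge t_*$ or $k$ is a restart, then $p_k\ge C_1\kappa^{1-2\nu}t_*^\nu$. Also $\epsilon\ge t_*/\kappa$. For a small $\kappa$ independent of $\epsilon$, it follows that $t_k\ge t_*$ and $p_k\ge t_*^\nu$. By induction, every iteration before the tolerance is reached decreases $f$ by at least $\sigma t_*^{1+\nu}$. $\square$

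For $\nu=1$, this is the usual order $\epsilon^{-2}$. For $\nu<1$, it is larger than the order $\epsilon^{-(1+\nu)/\nu}$ known for regularization methods [4], and we do not claim that it is tight.

**Remark 2.7.** The smoothness conditions concern the update without a safeguard on its conditioning. Suppose that one uses (2.5) and additionally enforces $s_k^Tz_k\ge\kappa t_k\|y_k\|$ for a fixed $\kappa>0$. Then $X\le1/\kappa$, so $M_k$ and $1/m_k$ are bounded. Step 1 alone then proves convergence for every $C^1$ function satisfying Assumption 1. This is the classical situation of uniformly conditioned matrices, as in [3].

## 3. Counterexamples

This section shows that conditions (b) and (c) of Theorem 2.4 are sharp.

**Theorem 3.1.** *Fix $\sigma,\beta,\underline\zeta\in(0,1)$ and $\phi,\gamma>0$. Apply Algorithm 1 on $K=\mathbb R^2$ with $\phi_k=\phi$ and (2.4).*

*(a) Let either $\gamma_k=\gamma$ for all $k$, or (2.5) hold for all $k$. There are a coercive $f$, whose gradient is locally Hölder continuous with exponent $1/2$, and an initial point for which $\{x_k\}$ converges to a nonstationary point.*

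*(b) Let $\gamma_k=\gamma$. The same failure occurs for a strongly convex $f$ whose gradient is locally Hölder continuous with exponent $\sqrt2-1$.*

*In both cases, $\zeta_k=0$ and the vectors $s_k,z_k$ are linearly independent for all $k$.*

As in the counterexamples of Powell [16] and Dai [8], we first prescribe the iterates and gradients, and then interpolate a function. For (b), we use the following theorem of Azagra, Le Gruyer and Mudarra [2].

**Lemma 3.2** ([2]). *Let $S\subset\mathbb R^n$ and $0<\nu\le1$. Suppose that $\tilde f:S\to\mathbb R$ and $\tilde g:S\to\mathbb R^n$ satisfy, for some $\kappa>0$,*

$$\tilde f(x)-\tilde f(x')-\tilde g(x')^T(x-x')\ge\kappa\|\tilde g(x)-\tilde g(x')\|^{1+1/\nu}\qquad(x,x'\in S).$$

*Then $\tilde f$ extends to a differentiable convex function on $\mathbb R^n$ whose gradient is $\nu$-Hölder continuous and equals $\tilde g$ on $S$.*

Let $\chi=0$ for constant scaling and $\chi=1$ for (2.5). For $\xi>1$, put

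$$A(\xi)=\phi\xi(\xi-1)+\chi\xi^2,\qquad B(\xi)=\phi(\xi-1)^2+\chi\xi^2.$$

Then $0<B/A<1$, and $B/A\to1$ as $\xi\to\infty$. Given $\nu,\rho\in(0,1)$, call two compact intervals $J_-,J_+\subset(1,\infty)$ *admissible* if

$$\max_{J_-}\frac BA<\rho^\nu<\min_{J_+}\frac BA,\qquad\frac{\max_{J_\pm}A}{\min_{J_\pm}A}>\frac1\beta.\tag{3.1}$$

We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Lemma 3.3.** *Let $J_\pm$ be admissible, and put $\xi^*=\max(J_-\cup J_+)$. For every sufficiently small $t_0>0$, there are $x_k,g_k\in\mathbb R^2$ and $\eta_k\in\{1,\beta,\beta^2,\dots\}$ such that $s_k=-\eta_kH_kg_k$, where $H_0=I$ and $H_k$ is given by (2.1) with $z_{k-1}=y_{k-1}$. They have the following properties, with constants independent of $k$ and $t_0$.*

*(i) We have $\eta_0=1$, $s_0=(t_0,0)^T$ and $\|y_0\|\le2$. For all $k$, the vectors $s_k,y_k$ are independent, $s_k^Ty_k=\underline\zeta t_k^2$, and $\underline\zeta t_k\le p_k$.*

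*(ii) For $k\ge1$, the numbers $\ell_k=(s_k)_1$ satisfy*

$$\ell_k=\rho^{k-1}\ell_1,\quad\ell_1\asymp t_0^{1/\nu},\quad\ell_k\le t_k\le2\ell_k,\quad p_k\asymp\ell_k^\nu,\quad\|y_k\|=O(\ell_k^{1-\nu}).$$

*Moreover, $g_k\to g^*\ne0$.*

*(iii) For $1\le i<j$, we have $y_j^Ts_i\ge0$ and $y_i^Ts_j\ge-\xi^*(j-i)\underline\zeta t_it_j$.*

*Proof.* Let $\hat s_k=s_k/t_k$, and let $\hat n_k$ be its counterclockwise rotation by $\pi/2$. We shall choose $h_k\ne0$ and set

$$y_k=\underline\zeta t_k(\hat s_k-h_k\hat n_k).\tag{3.2}$$

Then $g_{k+1}=-p'\hat s_k+q\hat n_k$, where $p'=p_k-\underline\zeta t_k$ and $q=g_k^T\hat n_k-\underline\zeta t_kh_k$. By (2.7), the direction $d_{k+1}=-H_{k+1}g_{k+1}$ satisfies

$$\begin{aligned}d_{k+1}&=\mu'(h_kp'-q)(h_k\hat s_k+\hat n_k)+\tau p'\hat s_k,\\-g_{k+1}^Td_{k+1}&=\mu'(h_kp'-q)^2+\tau p'^2.\end{aligned}\tag{3.3}$$

Here $\mu'=(1+\phi h_k^2)/(1+h_k^2)$. Also $\tau=1/(\gamma\underline\zeta)$ if $\chi=0$, and $\tau=1+h_k^2$ if $\chi=1$.

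*The first two steps.* Let $e_1,e_2$ be the coordinate vectors. Take $g_0=-t_0e_1$, $\eta_0=1$ and $h_0=-1/(\underline\zeta t_0)$. Then

$$p'=(1-\underline\zeta)t_0,\qquad q=1,\qquad h_0p'-q=-1/\underline\zeta.$$

By (3.3), as $t_0\to0$,

$$g_1=e_2+O(t_0),\qquad(d_1)_1\asymp1/t_0,\qquad(d_1)_2=O(1),\qquad p_1\asymp t_0.$$

Choose a power $\eta_1$ of $\beta$ such that $\ell_1=\eta_1(d_1)_1$ lies in $(\beta p_1^{1/\nu},p_1^{1/\nu}]$.

*The later steps.* For $k\ge1$, put $h_k=\xi/p_k$ with $\xi\in J_-\cup J_+$, and let

$$\kappa_k=\max\{p_k,\ t_k/p_k,\ \|\hat s_k-e_1\|,\ \|g_k-e_2\|\}.$$

As $\kappa_k\to0$, we have $h_kp'\to\xi$, $q\to1$, $\mu'\to\phi$ and $\tau p_k^2\to\chi\xi^2$, uniformly in $\xi$. Thus (3.3) gives

$$p_kd_{k+1}=A(\xi)e_1+o(1),\qquad \frac{p_{k+1}}{p_k}=\frac{B(\xi)}{A(\xi)}+o(1).\tag{3.4}$$

Suppose that $\kappa_k$ is below a sufficiently small fixed constant. We use $J_-$ if $p_k\ge\ell_k^\nu$, and $J_+$ otherwise. On the selected interval, $(d_{k+1})_1$ is continuous in $\xi$, exceeds $\rho\ell_k$, and varies by a factor greater than $1/\beta$. We can therefore choose $\xi$ and $\eta_{k+1}\in\{1,\beta,\beta^2,\dots\}$ so that

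$$\eta_{k+1}(d_{k+1})_1=\rho\ell_k.$$

By (3.1) and (3.4), the ratio $p_k/\ell_k^\nu$ decreases when it is at least one and increases otherwise. In one step it changes by a factor between two fixed positive constants. Hence $p_k\asymp\ell_k^\nu$, and also $p_{k+1}<p_k$. It follows that $t_k/p_k$ and $\|y_k\|$ are $O(\ell_k^{1-\nu})$.

By (3.3), $d_{k+1}$ is a positive combination of $h_k\hat s_k+\hat n_k$ and $\hat s_k$. The direction therefore turns counterclockwise, by an angle at most $1/h_k\le p_k$. Summing the angles and the gradient changes gives

$$\kappa_{k+1}=O(t_0+\ell_1^\nu+\ell_1^{1-\nu}),$$

uniformly in $k$. This closes the induction for small $t_0$ and proves (i) and (ii).

*Proof of (iii).* The angle $\psi$ from $s_i$ to $s_j$ satisfies $0\le\psi\le\min\{\pi/2,(j-i)p_i\}$ when $t_0$ is small. By (3.2),

$$y_j^Ts_i=\underline\zeta t_it_j(\cos\psi+h_j\sin\psi),\qquad y_i^Ts_j=\underline\zeta t_it_j(\cos\psi-h_i\sin\psi).$$

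Since $h_j>0$ and $h_ip_i\le\xi^*$, both inequalities follow. $\square$

*Proof of Theorem 3.1.* In each case we choose $\nu$, $\rho$ and $J_\pm$, and apply Lemma 3.3. We translate the sequence so that $x_k\to0$. Then $(x_k)_1=-\ell_k/(1-\rho)$ for $k\ge1$. Define numbers $f_k\to0$ by

$$f_k-f_{k+1}=p_kt_k-(1-\sigma)\underline\zeta t_k^2.\tag{3.5}$$

By (i), the right-hand side is at least $\sigma p_kt_k$. It suffices to construct $f$ in the required class with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, and

$$f(x_k+\lambda s_k)>f_k\qquad(k\ge1,\ \lambda=\beta^{-1},\beta^{-2},\dots).\tag{3.6}$$

Indeed, (2.4) then gives $\zeta_k=0$, and backtracking returns exactly $\eta_k$. Algorithm 1 thus generates $\{x_k\}$, while $\nabla f(0)=g^*\ne0$.

**(a)** Let $\nu=1/2$. Choose $J_-=[2,\xi_1]$ with $A(\xi_1)>A(2)/\beta$. Next choose $\rho<1$ with $\rho^{1/2}>\max_{J_-}B/A$ and

$$1-\beta^{-j}(1-\rho)\notin\{0,\rho,\rho^2,\dots\}\qquad(j\ge1).\tag{3.7}$$

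Condition (3.7) excludes only countably many $\rho$. Since $B/A\to1$ and $A\to\infty$, an admissible $J_+$ exists. Fix $t_0$ so small that all $x_k$ lie in the open unit ball.

Let $Z=\{(x_k)_1:k\ge0\}\cup\{0\}$. A trial point in (3.6) has first coordinate $(x_k)_1(1-\lambda(1-\rho))$. The second factor tends to $-\infty$ linearly in $\lambda$. Together with (3.7), this gives $\delta_1>0$ such that

$$\operatorname{dist}\big((x_k+\lambda s_k)_1,Z\big)\ge\delta_1\lambda\ell_k.\tag{3.8}$$

By (ii) and (3.5), for $k\ge1$,

$$g_k-g^*=O(\ell_k^{1/2}),\qquad g^{*T}s_k=O(\ell_k^{3/2}),\qquad f_k-g^{*T}x_k=O(\ell_k^{3/2}).\tag{3.9}$$

Let $\Psi$ be a smooth function supported in the unit ball and equal to one near the origin. Put $\ell_0=t_0$ and

$$\Psi_k(x)=\Psi\Big(\frac{x-x_k}{\delta_2\ell_k}\Big)\big[f_k-g^{*T}x_k+(g_k-g^*)^T(x-x_k)\big].$$

For small $\delta_2>0$, the supports are disjoint and contain no trial point from (3.6). By (3.9), the value, gradient and Hessian of $\Psi_k$ are $O(\ell_k^{3/2})$, $O(\ell_k^{1/2})$ and $O(\ell_k^{-1/2})$, respectively. Thus $\sum_k\Psi_k$ has a $1/2$-Hölder gradient.

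Define $W:\mathbb R\to\mathbb R$ as follows. On each bounded component $(a,b)$ of $\mathbb R\setminus Z$, let

$$W(u)=\left(\frac{(u-a)(b-u)}{b-a}\right)^{3/2}.$$

Elsewhere let $W(u)=\operatorname{dist}(u,Z)^{3/2}$. Then $W$ and $W'$ vanish on $Z$, the derivative $W'$ is $1/2$-Hölder, and $W(u)\ge(\operatorname{dist}(u,Z)/2)^{3/2}$. For $D>0$, the function

$$f(x)=g^{*T}x+\sum_{k\ge0}\Psi_k(x)+D\,W((x)_1)+\max\{0,\|x\|-1\}^2$$

is coercive, has the required smoothness, and interpolates the data. By (3.8) and (3.9),

$$f(x_k+\lambda s_k)-f_k\ge D(\delta_1\lambda\ell_k/2)^{3/2}-O(\lambda\ell_k^{3/2}).$$

Hence (3.6) holds for large $D$.

**(b)** Let $\nu=\sqrt2-1$ and $\chi=0$. Now $B/A=1-1/\xi$, and $A\to0$ as $\xi\downarrow1$. Admissible intervals inside $(1,2]$ therefore exist for all small $\rho$. Choose such a $\rho$ with

$$\rho<1-\beta,\qquad\frac{4\rho}{(1-\rho)^2}\le\frac{1-\sigma}2.$$

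Put $D_{kl}=f_k-f_l-g_l^T(x_k-x_l)$. For $k<l$, summing (3.5) gives

$$D_{kl}=\sigma\underline\zeta\sum_{k\le i<l}t_i^2+\sum_{k\le i<j<l}y_j^Ts_i,$$

$$D_{lk}=(1-\sigma)\underline\zeta\sum_{k\le i<l}t_i^2+\sum_{k\le i<j<l}y_i^Ts_j.$$

For $i\ge1$, the cross terms in $D_{kl}$ are nonnegative by (iii). Since $t_j\le2\rho^{j-i}t_i$ and $\xi^*\le2$, those in $D_{lk}$ satisfy

$$\sum_{i<j<l}y_i^Ts_j\ge-\frac{4\rho}{(1-\rho)^2}\,\underline\zeta t_i^2\ge-\frac{1-\sigma}2\,\underline\zeta t_i^2.$$

In either formula, the cross terms with $i=0$ have total size

$$O(t_0\ell_1^{1-\nu}+\ell_1)=O(t_0^{1+\sqrt2})=o(t_0^2).$$

Fix a sufficiently small $t_0$; constants may depend on it from now on. There is $\kappa>0$ such that

$$\min\{D_{kl},D_{lk}\}\ge\kappa t_k^2\qquad(k<l).$$

Since $(1-\nu)(1+1/\nu)=2$, part (ii) gives

$$\|g_k-g_l\|^{1+1/\nu}=O(t_k^2),\qquad\|x_k-x_l\|=O(t_k)\qquad(k<l).$$

For small $\kappa'>0$, the values $f_k-\kappa'\|x_k\|^2/2$ and the vectors $g_k-\kappa'x_k$ therefore satisfy the hypothesis of Lemma 3.2 on $\{x_k\}$. Let $\tilde f$ be the resulting convex extension, and set

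$$f(x)=\tilde f(x)+\frac{\kappa'}2\|x\|^2+D\max\{0,(x)_1\}^{1+\nu}.$$

This function is strongly convex, has a locally $\nu$-Hölder gradient, and interpolates the data.

For $k\ge1$ and $\lambda\ge1/\beta$, we have $(x_k+\lambda s_k)_1\ge\delta_3\lambda\ell_k$, where $\delta_3=1-\beta/(1-\rho)>0$. Convexity of the first two terms of $f$ gives

$$f(x_k+\lambda s_k)-f_k\ge-\lambda p_kt_k+D(\delta_3\lambda\ell_k)^{1+\nu}.$$

Since $p_kt_k=O(\ell_k^{1+\nu})$, condition (3.6) holds for large $D$. $\square$

## 4. Conclusion

On a compact level set, the modified active-set method converges globally without the identification and independence hypotheses of [14], and with a Hölder condition in place of the Lipschitz condition. When the Broyden parameter stays away from the DFP value, the critical Hölder exponent over the parameter range (2.2)–(2.3) is $1/2$ for general functions and $\sqrt2-1$ for convex functions.

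Three questions remain open: whether the exponent $2/3$ can be lowered when $\inf_k\phi_k=0$, whether $\sqrt2-1$ is also sharp for the particular scaling (2.5), and whether the bound of Corollary 2.6 is attained for $\nu<1$.
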